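# Limits of Approximation for Operational Consistent Query Answering under Uniform Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calautti, Livshits, Pieris and Schneider showed that operational consistent query answering admits an FPRAS in combined complexity for primary keys and self-join-free conjunctive queries of bounded generalized hypertreewidth, when repairs or repairing sequences are drawn uniformly. We study how far this result extends under the third uniform semantics, where each repairing step is drawn uniformly. For this semantics, an FPRAS in data complexity is known for keys, and functional dependencies (FDs) were left open.

We settle that question negatively. Unless RP = NP, for a fixed ternary relation with a primary key and one further FD, the probability that a given fact of a database $D$ survives cannot be approximated in polynomial time within a factor $2^{c|D|}$, for some $c>0$. This is optimal up to the value of $c$. The bound holds for every fixed set of non-trivial FDs over a relation in which some left-hand side does not determine some minimal left-hand side.

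On the positive side, the combined FPRAS extends to any bounded number of keys per relation, and to all FDs if facts are deleted one at a time. Unless RP = NP, the result for keys fails without the bound on their number, and it fails with self-joins. Some sets of FDs, including a single FD that is not a key, remain unclassified.

## 1 Introduction

In operational consistent query answering (CQA) [2], an inconsistent database is repaired step by step. Each step deletes one or both facts of a conflict, until no conflict is left. A distribution over the runs of this process gives each candidate answer a probability of holding in the final database.

Calautti, Livshits, Pieris and Schneider [3] proposed three uniform distributions: over the repairs, over the complete sequences of operations, and over the operations available at each step. The last one is known as *uniform operations*.

**Example 1.1.** Consider the relation $\mathrm{Emp}(\mathrm{id},\mathrm{zip},\mathrm{city})$ with the primary key id and the FD $\mathrm{zip}\to\mathrm{city}$. The database contains $f=\mathrm{Emp}(0,z,\mathrm{Paris})$ and the facts $\mathrm{Emp}(i,z,\mathrm{Rome})$ for $1\le i\le k$. While $f$ and $j\geq 1$ of the other facts remain, there are $2j+1$ operations, and $j$ of them spare $f$. Under uniform operations, $f$ therefore survives with probability $\prod_{j=1}^k \frac{j}{2j+1}<2^{-k}$. ∎

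For the first two distributions, the same authors obtained a fully polynomial-time randomized approximation scheme (FPRAS) in combined complexity [4]. It applies to primary keys and self-join-free conjunctive queries of bounded generalized hypertreewidth. They showed that neither restriction on the query can simply be dropped. The restriction on the constraints was not examined there.

Uniform operations is the natural route beyond primary keys. Its repairs are easy to sample for every set of FDs, and it admits an FPRAS in data complexity for arbitrary keys [3]. The case of FDs was left open in [3], which obtained an FPRAS only after forbidding the deletion of pairs. Example 1.1 shows why plain sampling fails, but it does not exclude a better estimator. The known inapproximability results do not apply, since they concern uniform repairs [3] or a specially designed distribution [2]. Our goal is to close this question and to see how much of [4] survives beyond primary keys.

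### 1.1 Our Contributions

Our main result is that the schema of Example 1.1 is already intractable. Unless RP = NP, the survival probability of a single fact cannot be approximated within a factor $2^{c|D|}$. The trivial estimate 1 is within a factor $2^{|D|}|D|^2$, so only the constant $c$ can be improved. The lower bound holds for a broad family of FD sets that we call *tangled*.

We complement it with two extensions of the FPRAS of [4]. The table summarizes the results under uniform operations. Here $k$ and $d$ are constants, and the negative entries assume RP ≠ NP.

| Constraints | Queries | Result |
|---|---|---|
| any fixed tangled set of FDs | one atom | no $2^{c\lvert D\rvert}$-approximation |
| keys, given in the input | one atom | no $2^{c\lvert D\rvert}$-approximation |
| a certain fixed set of keys | self-joins, no shared variables | no $2^{c\lvert D\rvert}$-approximation |
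| at most $d$ keys per relation | self-join-free, width at most $k$ | combined FPRAS |
| any FDs, singleton deletions only | self-join-free, width at most $k$ | combined FPRAS |

The repairing process is easy to simulate, so the hardness must come from rare events. The process is a variant of random greedy matching [6]. On a complete tripartite conflict graph, it typically consumes almost all the facts. We show that any exponential reward for surviving facts, however weak, breaks the symmetry: one of the three parts then keeps a constant fraction of its facts. The survival of a single remote fact supplies such a reward, and the three outcomes serve as colors.

Using coexisting phases as truth values is an idea from the hardness of spin systems, notably Sly's work [11]. Our gadget and its analysis are different. The upper bounds use [4] as a black box, after a sampling step with a union bound over all sets of facts. Similar steps appear in the FPRAS for word automata [1] and in hypergraph sparsification [9].

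## 2 Preliminaries

We write $[n]$ for $\{1,\dots,n\}$, and $|D|$ for the number of facts of a database $D$.

**Functional Dependencies.** An FD over a relation with attribute set $U$ has the form $X\to X'$ with $X,X'\subseteq U$. It is *non-trivial* if $X'\not\subseteq X$, and it is a *key* if $X\cup X'=U$. A set of *primary keys* has at most one key per relation.

Given a set $\Sigma$ of FDs, a set $A\subseteq U$ is *closed* if $X\subseteq A$ implies $X'\subseteq A$ for every $X\to X'$ in $\Sigma$ over that relation. The least closed superset of $A$ is $A^+$.

Two facts over the same relation *conflict* if together they violate $\Sigma$. This happens exactly when the set of attributes on which they agree is not closed. The *conflict graph* of $D$ has the facts as vertices and the conflicts as edges.

**Conjunctive Queries.** We write $Q(D)$ for the answers to a conjunctive query (CQ) $Q$ over $D$. The class $\mathsf{SJF}$ consists of the CQs that use each relation name at most once.

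A *generalized hypertree decomposition* is a tree whose nodes carry a bag of non-answer variables and a set of atoms covering that bag. The non-answer variables of each atom lie together in some bag, and the bags containing any one variable form a subtree. The *width* is the largest number of atoms at a node. The class $\mathsf{GHW}_k$ consists of the CQs with a decomposition of width at most $k$.

**Approximations.** An *$\alpha$-approximation* for a quantity $p$ is a randomized polynomial-time algorithm whose output lies in $[p/\alpha,\alpha p]$ with probability at least $3/4$. An *FPRAS* outputs a value within $(1\pm\epsilon)p$ with probability at least $1-\delta$, in time polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$.

## 3 Uniform Operational CQA

**Definition 3.1 (Uniform Operations [3]).** The *justified operations* on a database are the deletion of one fact that takes part in a conflict, and the deletion of two conflicting facts. The *repairing process* applies a uniformly chosen justified operation until none is left. In the *singleton* variant, only deletions of one fact are allowed. ∎

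The possible results of the repairing process are the *operational repairs* of $D$. We will use the main theorem of [4].

**Theorem 3.2 ([4]).** *For every $k>0$, the following problem admits an FPRAS. Given a database $D$, a set of primary keys, $Q\in\mathsf{SJF}\cap\mathsf{GHW}_k$ and a tuple $\bar c$, compute the fraction of operational repairs $D'$ of $D$ with $\bar c\in Q(D')$.*

### 3.1 Problem of Interest

> **PROBLEM:** $\mathsf{OCQA}^{\mathsf{uo}}$
> **INPUT:** A database $D$, a set $\Sigma$ of FDs, a CQ $Q$, and a tuple $\bar c$.
> **OUTPUT:** The probability that $\bar c\in Q(D')$, where $D'$ is the result of the repairing process.

We write $\mathsf{Survival}$ for the special case of the query $\mathrm{Ans}(\bar x)\text{ :- }R(\bar x)$. It asks for the probability that a given fact is never deleted. We write $\mathsf{Survival}(\Sigma)$ when $\Sigma$ is fixed.

**Definition 3.3 (Tangled FDs).** A set of FDs is *tangled* if some relation has attribute sets $X$ and $Y$ that are not closed, while $X\cap Y$ and $X^+\cap Y$ are closed. ∎

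There is a simple sufficient condition. Suppose that $X$ and $Y$ are left-hand sides of non-trivial FDs over the same relation, that $Y$ is inclusion-minimal among such left-hand sides, and that $Y\not\subseteq X^+$. Then $X$ and $Y$ are not closed, and every proper subset of $Y$ is closed. Hence the set is tangled. This covers:

- a primary key $K$ together with one non-trivial FD whose left-hand side is neither a superkey nor a subset of $K$, as in Example 1.1;
- any two non-trivial FDs over one relation whose left-hand sides are incomparable and have different closures, such as $\{A\to C,\ B\to C\}$ or $\{AB\to C,\ C\to B\}$.

We can now state the main result.

**Theorem 3.4.** *There is $c>0$ such that, unless RP = NP, for every tangled set $\Sigma$ of FDs there is no $2^{c|D|}$-approximation for $\mathsf{Survival}(\Sigma)$. In particular, there is no FPRAS.*

For a fixed set of keys and a fixed query, an FPRAS exists [3]. The same construction shows that neither can be left unrestricted.

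**Theorem 3.5.** *There is $c>0$ such that, unless RP = NP:*

1. *There is no $2^{c|D|}$-approximation for $\mathsf{Survival}$ when the input includes the schema and a set of keys.*
2. *For some fixed set of keys over one relation $R$, there is no $2^{c|D|}$-approximation for $\mathsf{OCQA}^{\mathsf{uo}}$ on the queries $\mathrm{Ans}(\bar x_1,\dots,\bar x_m)\text{ :- }R(\bar x_1),\dots,R(\bar x_m)$, in which all variables are distinct.*

Once these obstacles are excluded, Theorem 3.2 does extend.

**Theorem 3.6.** *For all $k,d>0$, the problem $\mathsf{OCQA}^{\mathsf{uo}}$ for queries from $\mathsf{SJF}\cap\mathsf{GHW}_k$ admits an FPRAS in combined complexity in each of these cases:*

1. *$\Sigma$ is a set of keys with at most $d$ keys per relation.*
2. *$\Sigma$ is any set of FDs, and the singleton variant of the process is used.*

### 3.2 Plan of Attack

Section 4 replaces the survival probability by a graph weight that is multiplicative over components and changes little when a vertex is deleted. Section 5 shows that this weight is hard to approximate on a specific family of graphs, and realizes these graphs as conflict graphs. Section 6 proves Theorem 3.6. The more technical proofs are in the appendix.

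## 4 A Weight for Conflict Graphs

A *move* of a graph $G$ deletes either one vertex or both endpoints of an edge. Unlike a justified operation, a move may delete an isolated vertex.

Give every vertex and every edge an independent exponential clock of rate 1. When a clock rings, its move is performed, provided that all the vertices it concerns are still present. We call this the *clock process*, and we let $T_w$ be the time at which vertex $w$ is deleted.

**Definition 4.1 (Weight).** For $S\subseteq V(G)$ and $\beta\in\{1,2\}$, let
$$W_\beta(G,S)=\mathbb E\Big[\exp\Big(-\beta\sum_{s\in S}T_s\Big)\Big].$$
When $\beta$ and $S$ are understood and $H$ is an induced subgraph of $G$, we write $W(H)$ for $W_\beta(H,S\cap V(H))$. ∎

Different components use different clocks, so $W$ is multiplicative over components. It equals 1 on a graph that avoids $S$. Put
$$\nu(H)=|V(H)|+|E(H)|+\beta\,|S\cap V(H)|.$$
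Conditioning on the first ring gives
$$\nu(H)\,W(H)=\sum_{o\text{ a move of }H}W(H-o).\tag{1}$$

We need two properties of the weight, both proved in Appendix A.

**Lemma 4.2.** *For every vertex $u$ of $H$, we have $\frac13\le W(H)/W(H-u)\le 3$.*

**Lemma 4.3.** *Let $D$ be a database.*

1. *If the conflict graph of $D$ is $G$ plus one vertex $v$ with neighborhood $S$, then the probability that $v$ survives lies between $W_1(G,S)/|D|^2$ and $W_1(G,S)$.*
2. *If the conflict graph of $D$ is $G$ plus one new leaf attached to each $s\in S$, then the probability that all these leaves survive is $W_2(G,S)$.*

Each $T_s$ is at most the ringing time of the clock of $s$, so $W_1(G,S)\ge 2^{-|S|}$. Thus every fact survives with probability at least $2^{-|D|}/|D|^2$. This shows that the ratio in Theorem 3.4 is optimal up to $c$.

## 5 Inapproximability

We reduce from the following gap version of 3-colorability.

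**Theorem 5.1 ([10]; see [7] for regular graphs).** *There are constants $\Delta$ and $\gamma>0$ such that, given a $\Delta$-regular graph $\Gamma$ on $n$ vertices, it is NP-hard to distinguish between two cases:*

- *(yes) $\Gamma$ is 3-colorable;*
- *(no) every 3-coloring of $\Gamma$ leaves at least $\gamma n$ edges monochromatic.*

Fix $\beta\in\{1,2\}$. Let $M$ be a large multiple of $\Delta$, to be fixed later. Constants in the analysis do not depend on $M$ or $n$ unless stated otherwise.

### 5.1 The Graph

**Selectors.** For each vertex $i$ of $\Gamma$, take a complete tripartite graph whose parts have size $M$ and are colored $1,2,3$. We call it the *selector* of $i$, and we call its vertices *ports*. Divide each part evenly among the $\Delta$ edges incident to $i$.

**Cells.** For each edge $ij$ and each color, pair up the $M/\Delta$ ports of that color that $i$ and $j$ have assigned to this edge. For each pair $a,b$, add three new vertices $s,t,p$ and the five edges
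$$ab,\quad as,\quad bs,\quad st,\quad tp.$$
These five vertices form a *cell*. Every port belongs to exactly one cell.

Let $G$ be the resulting graph, and let $S$ consist of the vertices $p$ of all cells. There are $3nM/2$ cells and $15nM/2$ vertices. The maximum degree is $2M+2$.

### 5.2 The Analysis

**The Weight of a Cell.** Let $w_j$ be the weight of a cell, taken on its own, in which exactly $j$ of the two ports are present.

**Lemma 5.2.** *We have $\theta:=w_1/w_0>1$ and $\eta:=w_0w_2/w_1^2<1$.*

*Proof.* Let $\alpha_1=1/(1+\beta)$ be the weight of $p$ alone, and let $\alpha_2$ be the weight of the edge $tp$. By (1),
$$\begin{aligned}
(3+\beta)\alpha_2&=\alpha_1+2,\\
(5+\beta)w_0&=\alpha_2+2\alpha_1+2,\\
(7+\beta)w_1&=w_0+2\alpha_2+2\alpha_1+2,\\
(10+\beta)w_2&=2w_1+w_0+3\alpha_2+2\alpha_1+2.
\end{aligned}$$
The first equation gives $\alpha_2>\alpha_1$. Subtracting consecutive equations gives
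$$\alpha_2-w_0=\frac{\alpha_2-\alpha_1}{5+\beta},\qquad w_1-w_0=\frac{\alpha_2-w_0}{7+\beta},\qquad w_2-w_1=\frac{\alpha_2-w_1}{10+\beta}.$$
Hence $0<w_2-w_1<w_1-w_0$. It follows that $1<w_2/w_1<w_1/w_0$. ∎

Each present port thus multiplies the weight by $\theta$. A cell with both ports present incurs the additional penalty $\eta$.

**Running a Selector.** To *run* a selector, repeatedly delete the endpoints of a uniformly random remaining edge of the selector, until it has no edge left. The surviving ports all lie in one part. Let $Z$ be their number, and put $\Lambda=\mathbb E[\theta^Z]$.

The next lemma is the core of the reduction. It says that the reward $\theta^Z$ is dominated by runs in which a constant fraction of one part survives. It is proved in Appendix B.

**Lemma 5.3.** *For every $\theta>1$ there is $c_1>0$ such that $\mathbb E[\theta^Z]\ge e^{c_1M}$ for all sufficiently large $M$.*

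**Separating the Time Scales.** Selectors have many edges, so they finish long before much happens in the cells. Let $G^*$ be the random graph obtained from $G$ by running all selectors independently. Appendix C proves the following.

**Lemma 5.4.** $\big|\ln W(G)-\ln\mathbb E[W(G^*)]\big|=O(nM^{7/8})$.

We can now show that the weight distinguishes the two cases of Theorem 5.1.

**Proposition 5.5.** *There is a constant $M$ for which one can compute from $\Gamma$, in polynomial time, a rational $\xi>0$ such that $W(G)\ge\xi$ in the yes case and $W(G)\le2^{-n}\xi$ in the no case.*

*Proof.* The graph $G^*$ is a disjoint union of what remains of the cells. Let $Z_i$ be the number of survivors in selector $i$, and let $B$ be the number of cells that keep both ports. Then
$$W(G^*)=w_0^{3nM/2}\;\theta^{\sum_iZ_i}\;\eta^{B}.$$
Reweight the outcome of each selector by $\theta^{Z_i}/\Lambda$. Write $\tilde{\Pr}$ and $\tilde{\mathbb E}$ for the resulting product distribution. With $\Phi=w_0^{3nM/2}\Lambda^n$, we get
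$$\mathbb E[W(G^*)]=\Phi\cdot\tilde{\mathbb E}[\eta^B].$$

The *color* of a selector is the color of its survivors, or a uniformly random color if there are none. By symmetry, under $\tilde{\Pr}$ the color is uniform and independent of $Z_i$. Given the color and $Z_i$, the survivors form a uniformly random subset of that size of the corresponding part.

*The yes case.* With probability $3^{-n}$, the selectors take the colors of a fixed proper coloring of $\Gamma$. Then $B=0$, so $\tilde{\mathbb E}[\eta^B]\ge3^{-n}$.

*The no case.* Put $z=c_1/(2\ln\theta)$. By Lemma 5.3,
$$\tilde{\Pr}[Z_i<zM]\le\theta^{zM}/\Lambda\le e^{-c_1M/2}.$$
Condition on all the colors. The monochromatic edges of $\Gamma$ contain a matching of size at least $\gamma n/(2\Delta)$. For an edge $e=ij$ of this matching, let $B_e$ be its contribution to $B$.

Let $A$ be a uniformly random subset of $[M]$ of a fixed size at least $zM$. For a fixed $I\subseteq[M]$ and $0<x<1$, Hoeffding's comparison of sampling with and without replacement [8, Theorem 4] gives
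$$\mathbb E\big[x^{|A\cap I|}\big]\le\big(1-(1-x)z\big)^{|I|}.$$
Suppose that $Z_i,Z_j\ge zM$. Apply this bound first to selector $i$ with $x=\eta$, and then to selector $j$ with $x=1-(1-\eta)z$. Adding the probability that $Z_i$ or $Z_j$ is smaller, we obtain
$$\tilde{\mathbb E}[\eta^{B_e}\mid\text{colors}]\le2e^{-c_1M/2}+\big(1-(1-\eta)z^2\big)^{M/\Delta}\le e^{-c_2M}$$
for a constant $c_2>0$ and large $M$. Different edges of the matching involve different selectors, so the variables $B_e$ are conditionally independent. Therefore $\tilde{\mathbb E}[\eta^B]\le e^{-c_3nM}$, where $c_3=c_2\gamma/(2\Delta)$.

*Choosing $M$.* By Lemma 5.4, there is an integer $g=O(M^{7/8})$, independent of $\Gamma$, such that $W(G)\ge2^{-gn}\Phi$ in the yes case and $W(G)\le2^{gn}e^{-c_3nM}\Phi$ in the no case. Fix $M$ so large that $e^{c_3M}\ge2^{2g+1}$, and put $\xi=2^{-gn}\Phi$. Since $w_0$ and $\Lambda$ are now rational constants, $\xi$ is computable in polynomial time. ∎

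### 5.3 The Database

Let $G^+$ be $G$ together with a new vertex $v$ adjacent to $S$.

**Lemma 5.6.** *For every tangled $\Sigma$, one can construct in polynomial time a database whose conflict graph is $G^+$.*

*Proof.* We describe $G^+$ by four partitions of its vertices.

- The *blocks* are the selectors, the pairs $\{s,t\}$ of the cells, and the set $S\cup\{v\}$.
- The *parts* refine the blocks. They are the three parts of each selector, the singletons $\{s\}$ and $\{t\}$, and the sets $S$ and $\{v\}$.
- The *cliques* are the sets $\{a,b,s\}$ and $\{t,p\}$ of the cells, and $\{v\}$.
- For the *colors*, ports keep their color and $s$ takes the color of the ports of its cell. All vertices $t$ and $p$ have color 4, and $v$ has color 5.

The color is constant on each part and on each clique. Different parts of one block have different colors. Different vertices of one clique lie in different blocks. Two vertices are adjacent exactly when they lie in the same clique, or in different parts of the same block.

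Take $X$ and $Y$ as in Definition 3.3, over a relation with attribute set $U$, and put $C=X^+$. Represent each vertex $w$ by the following fact.

| Attributes | Value |
|---|---|
| $X\cap Y$ | $0$ |
| $(C\cap Y)\setminus X$ | the color of $w$ |
| $Y\setminus C$ | the clique of $w$ |
| $X\setminus Y$ | the block of $w$ |
| $C\setminus(X\cup Y)$ | the part of $w$ |
| $U\setminus(C\cup Y)$ | $w$ |

The facts of two different vertices then agree exactly on the following set.

| The two vertices lie in | Agreement set | Closed? |
|---|---|---|
| the same part | $C$ | yes |
| different parts of one block | $X$ | no |
| the same clique | $Y$ | no |
| different blocks and different cliques | $X\cap Y$ or $C\cap Y$ | yes |

None of these sets equals $U$. Indeed, $X$ and $Y$ are not closed, and $C=U$ would make $Y=C\cap Y$ closed. So the facts are distinct, and they conflict exactly when the vertices are adjacent. ∎

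*Proof of Theorem 3.4.* Take $\beta=1$, let $M$ be as in Proposition 5.5, and let $D$ be the database of Lemma 5.6. Then $|D|\le8nM$. By Lemma 4.3(1), the fact $v$ survives with probability at least $\xi/|D|^2$ in the yes case, and at most $2^{-n}\xi$ in the no case.

For $c=1/(32M)$ we have $2^{c|D|}\le2^{n/4}$. A $2^{c|D|}$-approximation therefore separates the two cases for all large $n$. This gives NP ⊆ BPP, and hence RP = NP. ∎

*Proof of Theorem 3.5.* Every graph of maximum degree $h\geq 1$ is a conflict graph for $d=2h-1$ keys over a relation of arity $d+1$. To see this, color its edges properly with $d$ colors, greedily. In the fact of a vertex $w$, attribute $j\in[d]$ holds the edge of color $j$ at $w$, or $w$ itself if there is no such edge. The last attribute holds $w$. Each of the first $d$ attributes is a key.

For item (1), apply this encoding to $G^+$ and argue as for Theorem 3.4.

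For item (2), take $\beta=2$ and attach a new leaf to each vertex of $S$. The resulting graph has $9nM$ vertices and maximum degree $2M+2$, so the set of keys is fixed. Let the candidate answer list the facts of the leaves. By Lemma 4.3(2), its probability is $W_2(G,S)$. By Proposition 5.5, a $2^{c|D|}$-approximation with $c=1/(32M)$ separates the two cases. Finally, take the smaller of the two constants $c$. ∎

## 6 Combined Approximation

We now prove Theorem 3.6. In this section, $n=|D|$.

Run the repairing process in continuous time, with every justified operation occurring at rate 1. This does not change the distribution of the result. Since conflicts never involve two different relations, the relations are repaired independently.

**Lemma 6.1.** *In both cases of Theorem 3.6, every fact survives with probability at least $p_0=n^{-2d-2}$.*

*Proof.* Consider first the case of keys. The neighborhood $S$ of a fact $v$ is covered by $d$ cliques, each with fewer than $n$ vertices. Run the clock process on the conflict graph without $v$.

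While exactly $j$ vertices of one such clique remain, it loses a vertex at rate at least $j+\binom j2=j(j+1)/2$. The expected sum of the lifetimes of its vertices is therefore at most
$$\sum_{j=1}^{n-1}j\cdot\frac{2}{j(j+1)}\le2\ln n.$$
Jensen's inequality gives $W_1\ge n^{-2d}$, and Lemma 4.3(1) completes this case.

In the singleton variant, give each fact an exponential clock, and delete the fact when its clock rings if it is then in a conflict. A fact survives whenever its clock rings after those of all its neighbors. This has probability at least $1/n$. ∎

**Sampling the Relations.** Let $R_1(\bar y_1),\dots,R_m(\bar y_m)$ be the atoms of $Q$, and assume $0<\epsilon<1$. Put
$$\epsilon'=\frac{\epsilon}{4m},\qquad N=\left\lceil\frac{3\,(n+\ln(4m/\delta))}{p_0\,\epsilon'^2}\right\rceil.$$
For each $i$, draw $N$ independent repairs $D_i^1,\dots,D_i^N$ of the relation $R_i$.

For a set $F$ of $R_i$-facts, let $\mu_i(F)$ be the probability that the repair of $R_i$ meets $F$. Let $\hat\mu_i(F)$ be the fraction of the samples that meet $F$. For non-empty $F$, Lemma 6.1 gives $\mu_i(F)\ge p_0$. By the Chernoff bound and a union bound, with probability at least $1-\delta/2$,
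$$\hat\mu_i(F)\in(1\pm\epsilon')\,\mu_i(F)\quad\text{for all }i\text{ and }F.\tag{2}$$

Assume (2). Let $P_i$ be the probability that $\bar c$ is an answer when $R_1,\dots,R_i$ are drawn uniformly from their samples, and the other relations from their true distributions, all independently. Our target is $P_0$.

Fix the contents of all relations other than $R_i$. Since $R_i$ occurs in only one atom, $\bar c$ is an answer exactly when the repair of $R_i$ meets a certain set $F$. By (2), $P_i\in(1\pm\epsilon')P_{i-1}$. Hence
$$(1-\epsilon')^mP_0\le P_m\le(1+\epsilon')^mP_0.$$

**Back to Primary Keys.** Build a database with the facts $R_i^*(j,\bar t)$ for $R_i(\bar t)\in D_i^j$, and the facts $\mathrm{Sel}_i(0,j)$ for $j\in[N]$. The only constraints say that the first attribute of each $\mathrm{Sel}_i$ is a key. Obtain $Q^*$ from $Q$ by replacing each atom $R_i(\bar y_i)$ with
$$R_i^*(z_i,\bar y_i),\ \mathrm{Sel}_i(z_i',z_i),$$
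where $z_i$ and $z_i'$ are fresh variables.

The query $Q^*$ is self-join-free and has width at most $k$. Indeed, take a decomposition of $Q$ and replace each atom by its starred version. Below a bag containing the non-answer variables of $\bar y_i$, attach a node for $R_i^*(z_i,\bar y_i)$. Below that node, attach one for $\mathrm{Sel}_i(z_i',z_i)$.

An operational repair of the new database keeps at most one fact of each $\mathrm{Sel}_i$, and all $(N+1)^m$ choices occur. Choices that empty some $\mathrm{Sel}_i$ yield no answer. The fraction of operational repairs with answer $\bar c$ is therefore $P_m\,(N/(N+1))^m$.

We approximate this fraction using Theorem 3.2 with parameters $\epsilon/4$ and $\delta/2$, and multiply by $((N+1)/N)^m$. With probability at least $1-\delta$, the result is within $(1\pm\epsilon)P_0$. For fixed $k$ and $d$, the running time is polynomial. This proves Theorem 3.6. ∎

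## 7 Concluding Remark

Under uniform operations, the combined FPRAS for primary keys extends to any bounded number of keys. It does not extend to FDs unless RP = NP, even for a fixed query with one atom. The deletion of pairs is responsible, since the singleton variant is approximable for all FDs.

Our results are not a dichotomy. Some sets of FDs are neither tangled nor equivalent to keys. Examples are a single FD that is not a key, and $\{A\to B,\ B\to A\}$ over a relation with a third attribute. We do not know whether they admit an FPRAS. Also, Theorem 3.5(1) uses linearly many keys, and we have not treated a number of keys that grows slowly.

## References

[1] M. Arenas, L. A. Croquevielle, R. Jayaram, and C. Riveros. #NFA admits an FPRAS: efficient enumeration, counting, and uniform generation for logspace classes. *J. ACM* 68(6), 2021.

[2] M. Calautti, L. Libkin, and A. Pieris. An operational approach to consistent query answering. *PODS*, 2018.

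[3] M. Calautti, E. Livshits, A. Pieris, and M. Schneider. Uniform operational consistent query answering. *PODS*, 2022. arXiv:2204.10592.

[4] M. Calautti, E. Livshits, A. Pieris, and M. Schneider. Combined approximations for uniform operational consistent query answering. *Proc. ACM Manag. Data* 2(2), Article 99, 2024. arXiv:2508.15814.

[5] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

[6] M. Dyer and A. Frieze. Randomized greedy matching. *Random Structures & Algorithms* 2(1), 1991.

[7] U. Feige, M. M. Halldórsson, G. Kortsarz, and A. Srinivasan. Approximating the domatic number. *SIAM J. Comput.* 32(1), 2002.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[9] D. Kogan and R. Krauthgamer. Sketching cuts in graphs and hypergraphs. *ITCS*, 2015.

[10] E. Petrank. The hardness of approximation: gap location. *Computational Complexity* 4, 1994.

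[11] A. Sly. Computational transition at the uniqueness threshold. *FOCS*, 2010.

## A Proofs of Lemmas 4.2 and 4.3

**Lemma 4.2.** We use induction on $|V(H)|$. Let $H'=H-u$, and let $h$ be the degree of $u$. The moves of $H$ are those of $H'$, the deletion of $u$, and the deletions of the $h$ edges at $u$. By (1),
$$\nu(H)W(H)=\sum_{o\text{ a move of }H'}W(H-o)\;+\;W(H')\;+\sum_{w\text{ adjacent to }u}W(H'-w).$$
By induction, $W(H-o)$ is within a factor 3 of $W(H'-o)$, and $W(H'-w)$ is within a factor 3 of $W(H')$. Applying (1) to $H'$ gives
$$\frac{\nu(H')+h+3}{3}\,W(H')\;\le\;\nu(H)W(H)\;\le\;\big(3(\nu(H')+h)+1\big)\,W(H').$$
The claim follows, since $\nu(H')+h+1\le\nu(H)\le\nu(H')+h+3$. ∎

**Lemma 4.3(1).** For an induced subgraph $H$ of $G$, let $\pi(H)$ be the probability that $v$ survives when the remaining facts are $v$ and the vertices of $H$. If $H$ avoids $S$, then $\pi(H)=W(H)=1$.

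Otherwise, exactly $|S\cap V(H)|+1$ justified operations delete $v$. The other justified operations are the moves of $H$, except for the deletions of isolated vertices outside $S$. Such a deletion does not change $\pi$, so we may add these moves to both sides of the one-step equation for $\pi$. With $\beta=1$, this gives
$$(\nu(H)+1)\,\pi(H)=\sum_{o\text{ a move of }H}\pi(H-o).$$

We claim that $W(H)/(\nu(H)+1)\le\pi(H)\le W(H)$. The upper bound follows by induction from (1). For the lower bound, note that $\nu(H-o)+1\le\nu(H)$. By induction and (1), the sum above is at least $\sum_oW(H-o)/\nu(H)=W(H)$. Finally, $\nu(G)+1\le|D|^2$. ∎

**Lemma 4.3(2).** Let $\pi(H)$ be the probability that all the leaves survive, starting from $H$ and all the leaves. A leaf whose neighbor is gone is never deleted. Thus exactly $2|S\cap V(H)|$ justified operations delete a leaf. As above, $\pi$ satisfies (1) with $\beta=2$, and it equals 1 when $H$ avoids $S$. Hence $\pi=W$. ∎

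## B Proof of Lemma 5.3

Let $(n_1,n_2,n_3)$ be the current sizes of the parts. A step has type 1, 2 or 3 if it deletes ports from parts $\{1,2\}$, $\{1,3\}$ or $\{2,3\}$, respectively. The probabilities of the three types are proportional to $(n_1n_2,\ n_1n_3,\ n_2n_3)$.

The quantity $n_1-n_2-n_3$ never decreases, so it is a lower bound on $Z$. We construct a trajectory along which it becomes linear in $M$, at a cost in probability that is smaller than the reward.

**The Trajectory.** Put $\lambda=\ln\theta$ and $L=\max\{8,\,432/\lambda\}$. The function $h(\rho)=(\rho-1)/\sqrt\rho$ increases on $[1,3]$ from $0$ to $2/\sqrt3$. On this interval,
$$h'(\rho)=\frac{\rho+1}{2\rho^{3/2}}\ge\frac13.$$
Put $\kappa=\frac{2}{\sqrt3}\,e^{-L/2}/L$. For $\tau\in[0,L]$, define $\rho(\tau)\in[1,3]$, $y(\tau)$ and $x(\tau)$ by
$$h(\rho)=\kappa\tau e^{\tau/2},\qquad y=e^{-\tau},\qquad x=\rho y.$$
The curve $(x,y,y)$ is smooth and leads from $(1,1,1)$ to $(3,1,1)\,e^{-L}$.

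Differentiating the definition of $\rho$ gives
$$\rho'=\frac{\rho(\rho-1)}{\rho+1}+u,\qquad\text{where}\quad 0<u=\frac{\kappa e^{\tau/2}}{h'(\rho)}\le3\kappa e^{\tau/2}\le\frac4L\le\frac12.$$
With $\sigma=2\rho/(\rho+1)\in[1,3/2]$, we get $x'=-y(\sigma-u)$ and $y'=-y$. So the curve is traced by taking steps of the three types at the positive rates
$$(r_1,r_2,r_3)=\frac y2\,(\sigma-u,\ \sigma-u,\ 2-\sigma+u).$$
Their sum $r$ is at most $2y$.

**Its Cost.** Let $q(\tau)$ be the prescribed proportions of the three types, and let $p(\tau)$ be their actual probabilities at the point $(x,y,y)$. Then
$$q=\frac{(\sigma-u,\ \sigma-u,\ 2-\sigma+u)}{2+\sigma-u},\qquad p=\frac{(\sigma,\ \sigma,\ 2-\sigma)}{2+\sigma}.$$
We have $p_1=p_2\ge1/3$ and $p_3\ge1/7$. Moreover,
$$0\le q_3-p_3=\frac{4u}{(2+\sigma-u)(2+\sigma)}\le u,$$
and $|q_i-p_i|\le u/2$ for $i=1,2$. The relative entropy therefore satisfies
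$$\mathrm{KL}(q\|p)\le\sum_i\frac{(q_i-p_i)^2}{p_i}\le9u^2.$$
Since $yu^2\le9\kappa^2$, we conclude that
$$I:=\int_0^Lr\,\mathrm{KL}(q\|p)\,d\tau\le162\,\kappa^2L=\frac{216}{L}\,e^{-L}\le\frac\lambda2\,e^{-L}.$$

**Following the Trajectory.** From here on, hidden constants may depend on $L$. Let $K=\lceil\sqrt M\rceil$ and $\tau_j=jL/K$. For $0\le j<K$ and $i\in[3]$, put
$$\ell_{ij}=\Big\lfloor M\int_0^{\tau_{j+1}}r_i\Big\rfloor-\Big\lfloor M\int_0^{\tau_j}r_i\Big\rfloor=\frac{ML}{K}\,r_i(\tau_j)+O(1),$$
and let $\ell_j=\sum_i\ell_{ij}=\Theta(\sqrt M)$.

Divide the first steps of the run into consecutive groups of lengths $\ell_0,\dots,\ell_{K-1}$. Let $\mathcal E$ be the event that, for all $i$ and $j$, group $j$ contains exactly $\ell_{ij}$ steps of type $i$.

On $\mathcal E$, the state throughout group $j$ is $M\cdot(x,y,y)(\tau_j)+O(\sqrt M)$. Since $x,y\ge e^{-L}$, each step of type $i$ in this group has probability $p_i(\tau_j)\,(1+O(M^{-1/2}))$. Given that the earlier groups are as prescribed, group $j$ is therefore as prescribed with probability at least
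$$e^{-O(1)}\binom{\ell_j}{\ell_{1j},\ell_{2j},\ell_{3j}}\prod_ip_i(\tau_j)^{\ell_{ij}}\;\ge\;\frac{e^{-O(1)}}{(\ell_j+1)^3}\,\exp\Big(-\ell_j\,\mathrm{KL}\big((\ell_{ij}/\ell_j)_i\,\big\|\,p(\tau_j)\big)\Big).$$
The last inequality is the standard lower bound on the probability of a type class [5, Theorem 11.1.4].

Since $\ell_{ij}/\ell_j=q_i(\tau_j)+O(M^{-1/2})$, the quantity $\ell_j\,\mathrm{KL}$ in the exponent equals $\frac{ML}{K}\big(r\,\mathrm{KL}(q\|p)\big)(\tau_j)+O(1)$. Summing over the groups gives a Riemann sum for $MI$, and thus
$$\Pr[\mathcal E]\ge\exp\big(-MI-O(\sqrt M\log M)\big).$$

On $\mathcal E$, the last group ends with $n_1-n_2-n_3=Me^{-L}-O(1)$. Consequently,
$$\mathbb E[\theta^Z]\ge\exp\big(M(\lambda e^{-L}-I)-o(M)\big)\ge\exp\big(\tfrac12\lambda e^{-L}M-o(M)\big).$$
The lemma holds with $c_1=\lambda e^{-L}/3$. ∎

## C Proof of Lemma 5.4

Call the clocks of selector edges *fast*. The other clocks, those of the vertices and of the cell edges, are *slow*. There are $15nM$ slow clocks.

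Let $G_t$ be the state of the clock process at time $t$. Let $F_t$ be the state obtained from the same clocks when the slow ones are ignored. Then $F_\infty$ is distributed as $G^*$. Put $t_0=M^{-1/2}$.

**Step 1: Ignoring the Slow Clocks.** By the Markov property,
$$W(G)=\mathbb E\Big[\exp\Big(-\beta\int_0^{t_0}|S\cap V(G_t)|\,dt\Big)\,W(G_{t_0})\Big].$$
The exponential factor lies between $e^{-3n\sqrt M}$ and 1.

Consider the symmetric difference of the vertex sets of $G_t$ and $F_t$. A slow ring increases its size by at most 2. A fast ring never increases its size. Indeed, if an edge is deleted in only one of the two processes, then one endpoint was already absent from the other process. That endpoint leaves the symmetric difference, and at most the other endpoint enters it.

Let $J$ be the number of slow clocks that ring by time $t_0$. By Lemma 4.2,
$$9^{-J}\,W(F_{t_0})\le W(G_{t_0})\le9^{J}\,W(F_{t_0}).$$
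The variable $J$ is independent of $F_{t_0}$. It satisfies
$$\mathbb E[9^J]\le(1+8t_0)^{15nM}\qquad\text{and}\qquad\mathbb E[9^{-J}]\ge9^{-\mathbb E[J]}\ge9^{-15n\sqrt M}.$$
Hence $\big|\ln W(G)-\ln\mathbb E[W(F_{t_0})]\big|=O(n\sqrt M)$.

**Step 2: Finishing the Selectors.** Let $k=\lceil M^{7/8}\rceil$. Call a selector *late* if two of its parts each have at least $k$ ports in $F_{t_0}$. In that case, there are $k$ ports in each of two parts such that none of the $k^2$ clocks between them has rung. So a selector is late with probability at most
$$\varphi=2^{3M}e^{-k^2t_0}\le2^{3M}e^{-M^{5/4}}.$$
If a selector is not late, two of its parts have fewer than $k$ ports each. Every further step deletes one of these ports, so the selector loses at most $4k$ more ports.

The selectors evolve independently in $F_t$. We replace their states at time $t_0$ by their final states, one selector at a time. Fix the states of all other selectors. Let $A$ and $A'$ be the values of $W$ when the current selector is stopped at time $t_0$ and at the end, respectively.

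By Lemma 4.2, both $A$ and $A'$ always lie in an interval $[w,3^{3M}w]$, where $w$ depends only on the fixed states. They are within a factor $3^{4k}$ of each other unless the selector is late. Therefore, for large $M$,
$$\mathbb E[A]\le3^{4k}\,\mathbb E[A']+\varphi\,3^{3M}w\le3^{4k+1}\,\mathbb E[A'].$$
The same bound holds with $A$ and $A'$ exchanged. After all $n$ replacements,
$$\big|\ln\mathbb E[W(F_{t_0})]-\ln\mathbb E[W(F_\infty)]\big|\le n(4k+1)\ln3=O(nM^{7/8}).$$
Together with Step 1, this proves the lemma. ∎
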